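\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{TSEB: A Counterexample and a Short Proof of a Corrected PAC Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-based agent can explore by sampling a model from its posterior and adding a bonus to the sampled rewards. \citet{tseb} call this algorithm TSEB. Their main theorem states that it reaches an $\epsilon$-optimal value function with probability $1-\delta$ after $O(SAf_0\epsilon^{-2}\log(1/\delta))$ steps, where $f_0$ is of order $(1-\gamma)^{-2}$. Our aim was a simpler proof of this theorem at full strength. No such proof exists, because the theorem is false: it fails with one state and two actions. We then prove a weaker statement of the same form. If the MDP is drawn from a prior with Dirichlet transitions and episode lengths are geometric, then for small $\epsilon$ the value of the start state is $\epsilon$-accurate with probability $1-\delta$ after $\widetilde O(SAf_0/(\epsilon^2\delta))$ episodes. The proof is elementary and needs no covering argument or variance recursion.
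\end{abstract}

\section{INTRODUCTION}

In Reinforcement Learning (RL), an agent must act well in a Markov Decision Process (MDP) whose parameters it does not know. A Bayesian agent keeps a posterior over these parameters. Under \emph{Thompson sampling} (TS) \citep{thompson,strens}, it draws one model from the posterior in each episode and follows an optimal policy of that model.

TS is usually analyzed through its regret \citep{orv}. A PAC guarantee asks instead how much experience the agent needs to be nearly optimal with high probability. To obtain one, \citet{tseb} added an exploration bonus to TS, following \citet{kolter}. Their main result, Theorem 4.2 of their paper, bounds the sample complexity of the resulting algorithm, TSEB. We call this result \emph{the claim}.

We do not prove the claim, since it is false. The contributions of this work are:
\begin{itemize}
\item A one-state counterexample, which applies whether the claim refers to the value function, the policy or the number of sub-optimal steps (Theorem \ref{counter}).
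\item The observation that a known lower bound rules out the claimed dependence on the discount factor for every algorithm (Theorem \ref{horizon}).
\item A short proof of a corrected bound for TSEB, which keeps the factor $SAf_0/\epsilon^2$ (Theorem \ref{pac}). It is weaker than the claim. It averages over the prior, counts episodes, concerns the states where episodes start, has extra logarithms, and pays $1/\delta$ in place of $\log(1/\delta)$.
\end{itemize}

Sections 2 and 3 fix the notation and the algorithm. Section 4 contains the theorems and their proofs, and Section 5 deduces a regret bound. Section 6 credits earlier work, and Section 7 concludes.

\section{PRELIMINARIES}

The MDP has $S$ states, $A$ actions and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A state-action pair $x=(s,a)$ yields a reward with mean $R(x)$ and, independently, a next state with law $P_x$. For a vector $v$ indexed by states, $P_xv$ is its mean under $P_x$. Functions of vectors act coordinatewise. The value of a policy $\pi$ is $V^\pi$, and the optimal value is $V^*$.

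Rewards lie in $[0,1]$. The range $[-1,1]$ of \citet{tseb} reduces to this one by the map $r\mapsto(1+r)/2$. If the bonus is halved as well, all value differences are halved and no decision changes.

Let $\F_k$ be the history before episode $k$, including earlier samples. Let $n_k(x)$ be one plus the number of visits to $x$ in that history. Counts start at one so that the following quantity is finite. The \emph{$f$-function} of \citet{tseb} is
\[
f=2H\left(K_r+\frac{2\gamma H}{n}\right),
\]
where $n$ is a count and $K_r\in[0,2]$ is the discrepancy between sampled and empirical mean rewards. Since $1+\gamma H=H$, we always have $f\le4H^2$, and the expected initial value $f_0$ satisfies
\begin{equation}\label{fzero}
4\gamma H^2\le f_0\le 4H^2 .
\end{equation}
Our negative results use only the upper bound. They therefore also apply if $f_0$ is read as the actual initial distance between the sampled and true value functions.

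\section{TSEB ALGORITHM}

In episode $k$, TSEB draws a model $(\tilde R_k,\tilde P_k)$ from the posterior. Let $V_k$ be its optimal value function. The agent follows a policy $\pi_k$ that is optimal for the transitions $\tilde P_k$ and the rewards $\lambda\tilde R_k+(1-\lambda)f/n_k$. We take $\lambda\in(0,1]$, since $\lambda=0$ removes the reward term from the objective.

Dividing by $\lambda$ restores the scale of the rewards. Thus $\pi_k$ is greedy for the solution of
\begin{equation}\label{bellman}
W_k(s)=\max_{x=(s,a)}\big\{\tilde R_k(x)+b_k(x)+\gamma\tilde P_{k,x}W_k\big\}.
\end{equation}
We use only two facts about the bonus $b_k$. It is determined by $\F_k$ and $\tilde R_k$, and
\begin{equation}\label{bonus}
0\le b_k(x)\le B/n_k(x),\qquad B=4H^2(1-\lambda)/\lambda .
\end{equation}
In particular,
\[
0\le V_k\le W_k\le G:=H(1+B)\le 4H^3/\lambda .
\]
Plain TS is the case $\lambda=1$, where $G=H$.

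This description follows Eqns.\ (4)--(6) of \citet{tseb}. Their pseudocode differs from those equations: it indexes the bonus by states and adds it in a one-step lookahead. With a single state, that version chooses actions as if $b_k=0$, so the counterexample covers it too.

\section{THEORETICAL ANALYSIS OF TSEB}

\textbf{The claim.} With probability $1-\delta$, TSEB attains an $\epsilon$-optimal value function after
\begin{equation}\label{claim}
M=O\!\left(\frac{SAf_0}{\epsilon^2}\log\frac1\delta\right)
\end{equation}
steps. The logarithm is suppressed in the original statement, but appears in its proof and in the accompanying table. There are three natural readings:
\begin{itemize}
\item \emph{Counting:} the agent follows a policy that is not $\epsilon$-optimal in at most $M$ steps.
\item \emph{Policy:} in any given episode $k$ that begins after $M$ steps, $\pi_k$ is $\epsilon$-optimal.
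\item \emph{Value:} in any such episode, $V_k$ (or $W_k$) is within $\epsilon$ of $V^*$.
\end{itemize}
The original proof computes a sample size for one pair and multiplies it by $SA$. It does not show that TSEB collects those samples within $M$ steps. In fact all three readings fail.

\begin{theorem}\label{counter}
Consider one state, Bernoulli rewards with means $\mu_a\le1/2$, and independent uniform priors on $[0,1]$. Fix $\gamma$ and $\lambda$. Let the episode lengths have bounded means and be independent of everything else; they may be constant.
\begin{enumerate}
\item[(a)] If $A=2$ and $\mu_1>\mu_2+1/4$, then almost surely $V^{\pi_k}<V^*-H/4$ for infinitely many $k$.
\item[(b)] In the same MDP, $\Pb(V_k>V^*+H/4)\ge e^{-o(k)}$.
\item[(c)] If $A\to\infty$ and $k=O(A)$, then $\Pb(V_k>V^*+H/4)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\pi_k$ maximizes $\tilde R_k(a)+b_k(a)$, while $V_k=H\max_a\tilde R_k(a)$ and $V^*\le H/2$. Given $\F_k$, the samples are independent, and $\tilde R_k(a)$ has the Beta law of an order statistic of $n_k(a)$ uniform variables. It exceeds $3/4$ if all these variables do, so
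\begin{equation}\label{beta}
\Pb\big(\tilde R_k(a)>3/4\mid\F_k\big)\ge4^{-n_k(a)} .
\end{equation}

(a) If an action is taken infinitely often, its bonus vanishes and its posterior concentrates at its mean, by the strong law of large numbers. Suppose that some action is taken only finitely often. Then the sample plus bonus of the other action is below $3/4$ with conditional probability tending to one. By \eqref{beta}, the conditional probability of choosing the neglected action is eventually bounded away from zero. L\'evy's Borel--Cantelli lemma \citep[\S12.15]{williams} says that, almost surely, adapted events occur infinitely often if their conditional probabilities have infinite sum. So our supposition has probability zero. In particular, action 2 is chosen infinitely often.

(b) Since both actions are taken infinitely often, both posteriors concentrate and both bonuses vanish. The probability that episode $k$ uses action 2 therefore tends to zero, and $\Ex n_k(2)=o(k)$. By \eqref{beta} and Jensen's inequality, $\Pb(\tilde R_k(2)>3/4)\ge4^{-\Ex n_k(2)}=e^{-o(k)}$.

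(c) By Markov's inequality, with probability tending to one at most $\frac14A\log A$ steps precede episode $k$. At least half the actions then have $n_k(a)\le1+\frac12\log A$. By \eqref{beta}, the conditional probability that no sample exceeds $3/4$ is at most $\exp(-A^{1-\log2}/8)$, which tends to zero.
\end{proof}

Take any $\epsilon\le1/4$. Part (a) refutes the counting reading for every finite $M$. Under the other two readings, \eqref{claim} would make the failure probability in episode $k$ exponentially small in $k$. For the policy, this contradicts (a) by the first Borel--Cantelli lemma. For the value, it contradicts (b), as $W_k\ge V_k$. These conclusions hold for any finite $f_0$. Part (c) shows that the value reading fails even if the constant in \eqref{claim} may depend arbitrarily on $\delta$, $\gamma$ and $\lambda$.

Averaging over the prior does not rescue the claim. The event $\mu_2+1/4<\mu_1\le1/2$ has prior probability $1/32$, and the proofs of (a) and (b) apply unchanged conditionally on it.

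There is also an obstacle that does not depend on the algorithm. It is a special case of the lower bound of \citet{azar}, and we include its short proof.

\begin{theorem}\label{horizon}
Let $\gamma\ge1/2$ and $\epsilon\le H/60$. Suppose that on every MDP with $S=A=2$, an algorithm uses $M$ steps and, with probability at least $3/4$, returns an $\epsilon$-accurate estimate of $V^*$. Then $M=\Omega(H^3/\epsilon^2)$. The same holds if it returns an $\epsilon$-optimal deterministic stationary policy.
\end{theorem}

\begin{proof}
The first state pays 1. The second is absorbing and pays 0. Action $a$ leaves the first state with probability $p_a$, so repeating it has value $1/(1-\gamma+\gamma p_a)$. Take $p_1=1/H$ and $p_2=(1\pm\tau)/H$, where $\tau=30\epsilon/H\le1/2$. The values of the two actions differ by at least $\tau H/10=3\epsilon$, and the sign decides which is better. A correct output of either kind therefore identifies the sign.

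By Pinsker's inequality, the two laws of the observations must then have relative entropy at least $1/2$. The relative entropy between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$, so each step contributes at most $16\tau^2/H$. Hence $M\ge H/(32\tau^2)$.
\end{proof}

By \eqref{fzero}, the claim is smaller than this lower bound by a factor of order $H$. This suggests that $SAf_0/\epsilon^2$ should count episodes of about $H$ steps. We prove such a bound in the following setting.

\medskip\noindent\textbf{Bayesian setting.} The true MDP is drawn from the agent's prior. The rows $P_x$ are independent Dirichlet vectors, each with parameters summing to at least one. The reward distributions have an arbitrary prior, independent of the rows. After each observed transition, the episode ends independently with probability $1-\gamma$. Episodes start either at a fixed state or where the previous one ended.

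\medskip
Given $\F_k$, the true and sampled models are then independent and identically distributed. The likelihood factorizes, so their rows remain independent of each other and of the rewards. Row $x$ is Dirichlet with parameters summing to at least $n_k(x)$.

Call episode $k$ \emph{$\epsilon$-accurate} if, at its first state,
\[
V^*-\epsilon\le V_k\le W_k\le V^{\pi_k}+\epsilon .
\]
Since $V^{\pi_k}\le V^*$, both $V_k$ and $W_k$ are then within $\epsilon$ of $V^*$ at that state, and $\pi_k$ is $2\epsilon$-optimal there.

\begin{theorem}\label{pac}
In the Bayesian setting, let $0<\epsilon\le H$ and $E\ge1$. Among the first $E$ episodes of TSEB, the expected number that are not $\epsilon$-accurate is at most
\[
N=C\,SA\left(\frac{H^2}{\epsilon^2}+\frac G\epsilon\right)\log^2(2SAHE),
\]
where $C$ is an absolute constant. If all episodes start at the same state, then at that state
\[
\Pb(|V_k-V^*|>2\epsilon)\le2N/E\qquad\text{for every }k>E .
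\]
\end{theorem}

\noindent\emph{Outline of the Proof.} By symmetry between the true and sampled models, it suffices to bound the overestimate $W_k-V^{\pi_k}$. The difficulty is that $W_k$ depends on the sampled rows. However, it depends on any one row only through a single number, and monotonicity lets us test just one value of that number. This gives a one-step inequality for $e^{\theta W_k}$, which we follow along an episode. A large overestimate then forces the logarithms of the counts to grow, and this cannot happen often.

We use one fact about a Dirichlet vector $X$ with parameters $\alpha_i$ of sum $m$. If all $g_i<1$, then
\begin{equation}\label{mgf}
\Ex e^{mXg}\le\prod_i(1-g_i)^{-\alpha_i}.
\end{equation}
To see this, let $\Gamma$ be an independent Gamma variable with shape $m$ and scale one. The variables $\Gamma X_i$ are independent Gamma variables with shapes $\alpha_i$, so the right side equals $\Ex e^{\Gamma Xg}$. Now apply Jensen's inequality to $\Gamma$.

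\begin{proof}
Put $J=2SAHE$ and $L=4\log J>1$. Let $0<\theta\le1/(8G)$ be a constant, to be chosen in Step 4. In Steps 1--3 we fix $k\le E$ and omit it from the notation.

\medskip\noindent\emph{Step 1: one transition row.} We show that, for each $x$, with probability at least $1-2e^{-L}$,
\begin{equation}\label{row}
P_xe^{\theta W}\ge\left(1-\frac{8L}{n(x)}\right)e^{\theta\tilde P_xW}.
\end{equation}
Condition on $\F_k$ and on all of the sampled model except $\tilde P_x$. This fixes the bonus. The rows $P_x$ and $\tilde P_x$ are still Dirichlet, with common parameters $\alpha_i$ of sum $m\ge n(x)$.

For $q\ge0$, let $W^q$ solve \eqref{bellman} with the term $\tilde P_xW$, for this $x$ only, replaced by $q$. It is the optimal value when $x$ pays $\tilde R(x)+b(x)+\gamma q$ and ends the process. Each coordinate is thus a maximum, over policies, of affine functions of $q$ with slopes in $[0,\gamma]$. Consequently each coordinate of
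\[
g^q=\theta\,(W^q-q)/4
\]
starts in $[0,1/4]$ and decreases continuously to $-\infty$. We may therefore choose $q_0$ so that $g=g^{q_0}$ satisfies $\prod_i(1-g_i)^{\alpha_i}=e^L$. The vector $g$ is fixed by the conditioning.

Let $\phi(y)=y/(1-y)$, which is increasing for $y<1$ and satisfies $1+\phi(y)=1/(1-y)$. Applying \eqref{mgf} to $g$ and to $-\phi(g)$ gives
\[
\Ex e^{m\tilde P_xg}\le e^{-L},\qquad \Ex e^{-mP_x\phi(g)}\le e^{L}.
\]
By Markov's inequality, with probability at least $1-2e^{-L}$ we have both $\tilde P_xg<0$ and $P_x\phi(g)\ge-2L/m$.

Now take $q=\tilde P_xW$. Uniqueness in the Bellman equation gives $W^q=W$, so $\tilde P_xg^q=0>\tilde P_xg$. By monotonicity $q<q_0$. Hence $g^q\ge g$ and $P_x\phi(g^q)\ge-2L/m$. The coordinates of $g^q$ lie in $[-1/4,1/4]$, and on this interval
\[
e^{4y}\ge1+4y+\tfrac{16}3y^2\ge1+4\phi(y).
\]
Thus $P_xe^{\theta(W-q)}\ge1-8L/m$, which implies \eqref{row}.

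\medskip\noindent\emph{Step 2: one Bellman update.} Let $\hat R(x)$ be the empirical mean reward, or zero if $x$ is unvisited. The expected number of earlier steps is at most $HE$, so $x$ has more than $J^2$ visits with probability at most $HE/J^2$. Given the true model, apply Hoeffding's inequality to the first $j$ rewards of $x$, for each $1\le j\le J^2$. This yields
\[
\Pb\Big(|\hat R(x)-R(x)|>\sqrt{L/n(x)}\Big)\le HE/J^2+2J^2e^{-L}\le3HE/J^2 .
\]
The same bound holds with $\tilde R$ in place of $R$, since they have the same law given $\F_k$. So there is a \emph{good event}, with failure probability at most $8SAHE/J^2\le2/E$, on which every $x$ satisfies \eqref{row} and
\[
\tilde R(x)-R(x)\le2\sqrt{L/n(x)}\le\theta+\frac{L}{\theta n(x)} .
\]

Work on this event. Put $\Psi=e^{\theta W}\le2$ and $\kappa(x)=10L/n(x)$, and let $x=(s,\pi(s))$. By \eqref{bellman}, \eqref{bonus}, the bound $\theta B\le L$ and convexity of the exponential,
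\[
\Psi(s)\le e^{2L/n(x)}\,e^{\theta(R(x)+\theta)}\big(\gamma e^{\theta\tilde P_xW}+1-\gamma\big).
\]
If $\kappa(x)<1$, multiply by $e^{-2L/n(x)}(1-8L/n(x))\ge1-\kappa(x)$ and use \eqref{row} to get
\begin{equation}\label{step}
\Psi(s)\le2\kappa(x)+e^{\theta(R(x)+\theta)}\big(\gamma P_x\Psi+1-\gamma\big).
\end{equation}
If $\kappa(x)\ge1$, then \eqref{step} holds because $\Psi\le2$.

\medskip\noindent\emph{Step 3: one episode.} Let $\Ex'$ denote expectation given $\F_k$ and both models, still on the good event. Let $x_t=(s_t,\pi(s_t))$, for $0\le t<T$, be the pairs visited in the episode. Define
\[
Z_t=\theta\sum_{j<t}\big(R(x_j)+\theta\big),\qquad Z=Z_T,\qquad U=\min\Big\{1,\sum_{t<T}\kappa(x_t)\Big\}.
\]
With $\Psi(s_T)$ read as 1, inequality \eqref{step} says that
\[
e^{Z_t}\Psi(s_t)+2\sum_{j<t}e^{Z_j}\kappa(x_j)
\]
is a submartingale up to time $T$. Stop it at the first $t<T$ with $\sum_{j\le t}\kappa(x_j)>1$, or at $T$ if there is none. This stopping time is bounded, because $\min_x\kappa(x)>0$. When we stop, the first term is at most $e^Z(1+U)$, since $U=1$ if we stop before $T$. The second term is at most $2e^ZU$. Optional stopping gives
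\[
1+\theta W(s_0)\le\Psi(s_0)\le\Ex'\big[e^Z(1+3U)\big]\le1+\Ex'Z+4\,\Ex'\big[Z^2e^Z\big]+9\,\Ex'U .
\]
The last inequality uses $e^Z\le1+Z+Z^2e^Z$ and $Ue^Z\le3U+Z^2e^Z$; for the latter, treat $Z\le1$ and $Z>1$ separately.

Since $T$ is geometric with mean $H$, we have $\Ex'Z=\theta V^\pi(s_0)+\theta^2H$. Also $Z\le2\theta T\le T/(4H)$, and $\Pb(T/H>1+y)\le e^{-y}$ for $y\ge0$. Hence $\Ex'[Z^2e^Z]=O(\theta^2H^2)$. For an absolute constant $C_0$, we obtain
\begin{equation}\label{episode}
W(s_0)-V^\pi(s_0)\le C_0\theta H^2+\frac9\theta\,\Ex'U .
\end{equation}

\medskip\noindent\emph{Step 4: all episodes.} From now on, values are taken at the first state of the episode. Choose
\[
\theta=\min\left\{\frac1{8G},\ \frac{\epsilon}{2C_0H^2}\right\}.
\]
On the good event, \eqref{episode} shows that $W_k-V^{\pi_k}>\epsilon$ forces $\Ex'U_k>\epsilon\theta/18$. By Markov's inequality,
\begin{equation}\label{over}
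\Pb(W_k-V^{\pi_k}>\epsilon)\le\frac2E+\frac{18}{\epsilon\theta}\,\Ex U_k .
\end{equation}
Since $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$,
\[
U_k\le10L\sum_x\min\left\{1,\frac{n_{k+1}(x)-n_k(x)}{n_k(x)}\right\}\le20L\sum_x\log\frac{n_{k+1}(x)}{n_k(x)} .
\]
The sum over $k$ telescopes, and Jensen's inequality gives
\[
\sum_{k\le E}\Ex U_k\le20L\,SA\log(1+HE)\le5SAL^2 .
\]
So the probabilities in \eqref{over} sum to at most $2+90SAL^2/(\epsilon\theta)$.

The only other way to be inaccurate is to have $V^*-V_k>\epsilon$. Exchanging the true and sampled models, and then using $V_k\le W_k$ and $V^{\pi_k}\le V^*$, we get
\[
\Pb(V^*-V_k>\epsilon)=\Pb(V_k-V^*>\epsilon)\le\Pb(W_k-V^{\pi_k}>\epsilon).
\]
The expected number of inaccurate episodes is therefore at most $4+180SAL^2/(\epsilon\theta)$. This is at most $N$ for a suitable $C$.

Finally, suppose that the start state is fixed. Some $j\le E$ has $\Pb(|V_j-V^*|>\epsilon)\le N/E$. For $k>E$, the value $V_j$ is $\F_k$-measurable, so $(V_j,V_k)$ has the same law as $(V_j,V^*)$. The triangle inequality gives $\Pb(|V_k-V^*|>2\epsilon)\le2N/E$.
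\end{proof}

To compare with the claim, let $\gamma\ge1/2$, so that $f_0\ge2H^2$. The term $G/\epsilon$ is at most $4H^2/\epsilon^2$ when $\epsilon\le\lambda/H$, and for all $\epsilon\le H$ when $\lambda=1$. In these ranges, Theorem \ref{pac} applied with $\epsilon/2$ gives the last row of Table \ref{bounds}. There $\widetilde O$ hides logarithms in $S$, $A$, $H$, $1/\epsilon$ and $1/\delta$.

\begin{table}[ht]
\centering
\caption{Experience needed for an $\epsilon$-accurate value at a fixed start state.}\label{bounds}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Statement}&\textbf{Bound}&\textbf{Status}\\\hline
The claim&$O(SAf_0\epsilon^{-2}\log(1/\delta))$ steps&False\\\hline
Theorem \ref{horizon}&$\Omega(Hf_0\epsilon^{-2})$ steps&Worst case, any algorithm\\\hline
Theorem \ref{pac}&$\widetilde O(SAf_0\epsilon^{-2}\delta^{-1})$ episodes of mean length $H$&TSEB, Bayesian setting\\\hline
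\end{tabular}
\end{table}

With geometric episodes and means drawn from the prior, the example of Theorem \ref{counter} lies in the Bayesian setting. Hence $N$ cannot be made independent of $E$, and $1/\delta$ cannot be replaced by $\log(1/\delta)$. Some restriction on the states is also needed, because an unreachable state supplies no data.

\section{ARGUMENTS ON REGRET}

\citet{tseb} argue informally that the bonus does little harm to the regret. Theorem \ref{pac} makes this precise in the Bayesian setting. Let $\Delta_k=V^*-V^{\pi_k}\in[0,H]$, evaluated at the first state of episode $k$. Taking $\epsilon=y/2$ gives
\[
\sum_{k\le E}\Pb(\Delta_k>y)=O\big(SAL^2(H^2/y^2+G/y)\big),\qquad 0<y\le H .
\]
Integrate over $y$, using the trivial bound $E$ below $y_0=HL\sqrt{SA/E}$. Since $\log(H/y_0)\le L$,
\[
\Ex\sum_{k\le E}\Delta_k=O\big(HL\sqrt{SAE}+SAGL^3\big).
\]
The bonus enters only the second term, which is polylogarithmic in $E$.

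\section{RELATED WORK}

The mechanisms behind the negative results are known. \citet{kolter} showed that a quickly decaying bonus added to a point estimate need not give a PAC algorithm. \citet{may} used the conditional Borel--Cantelli lemma to show that Bayesian sampling explores forever, and Theorem \ref{counter}(a) applies that idea to TSEB. Part (c) is related to the logarithmic loss that \citet{ag} proved for TS with Gaussian priors. The cubic lower bound in the horizon is due to \citet{azar} and, for the number of sub-optimal steps, to \citet{lh}. We know of no earlier refutation or repair of the claim.

The use of the common law of the true and sampled MDPs, including the transfer of confidence intervals in Step 2, is from \citet{orv}. Geometric episodes for TS were analyzed by \citet{xu}. Both papers give regret bounds linear in $S$. \citet{ovr} stated a $\sqrt S$ bound for Dirichlet priors. Their treatment of the dependence between a sampled row and the sampled value has been questioned \citep{gast}, and it is this dependence that Step 1 handles.

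The work closest to Theorem \ref{pac} is that of \citet{goo}, who prove Bayesian regret of minimax leading order for plain TS in finite-horizon MDPs. They allow arbitrary priors, which we do not. Their proof splits the transition error into three terms, bounds one of them uniformly over value functions, and controls three variance sums. It leaves a lower-order term proportional to $S^2A$. With Dirichlet rows, Steps 1 and 3 replace these arguments, accommodate the bonus and produce no $S^2A$ term.

Several of our tools come from elsewhere. Replacing one row by a scalar is the absorbing-MDP device of \citet{aky}, used for state-action pairs by \citet{li}. Those papers take a union bound over a grid of scalars, which the monotonicity in Step 1 avoids. Inequality \eqref{mgf} is a form of the Gamma computation behind known Dirichlet tail bounds \citep{riou,tiapkin}. Exponentiated Bellman equations come from risk-sensitive control \citep{howard,fei}. The telescoping logarithm in Step 4 is the standard potential argument for linear bandits \citep{abbasi}.

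\section{CONCLUSION}

The PAC theorem stated for TSEB is false, already with one state. Its expression $SAf_0/\epsilon^2$ does bound, for small $\epsilon$ and up to logarithms, the expected number of inaccurate episodes in the Bayesian setting. The proof rests on one Dirichlet inequality and one stopped submartingale. We have not proved a guarantee for every fixed MDP, and we do not know whether the factor $1/\delta$ or the squared logarithm is optimal.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NIPS}.

\bibitem[Agarwal et~al.(2020)]{aky}
Agarwal, A., Kakade, S., and Yang, L.~F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}.

\bibitem[Agrawal and Goyal(2013)]{ag}
Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. \emph{AISTATS}.

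\bibitem[Azar et~al.(2012)]{azar}
Azar, M.~G., Munos, R., and Kappen, H.~J. (2012). On the sample complexity of reinforcement learning with a generative model. \emph{ICML}. arXiv:1206.6461.

\bibitem[Fei et~al.(2021)]{fei}
Fei, Y., Yang, Z., Chen, Y., and Wang, Z. (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}.

\bibitem[Gast et~al.(2021)]{gast}
Gast, N., Gaujal, B., and Khun, K. (2021). Reinforcement learning for Markovian bandits: Is posterior sampling more scalable than optimism? arXiv:2106.08771.

\bibitem[Goo and Hong(2026)]{goo}
Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

\bibitem[Howard and Matheson(1972)]{howard}
Howard, R.~A. and Matheson, J.~E. (1972). Risk-sensitive Markov decision processes. \emph{Management Science}, 18(7):356--369.

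\bibitem[Kolter and Ng(2009)]{kolter}
Kolter, J.~Z. and Ng, A.~Y. (2009). Near-Bayesian exploration in polynomial time. \emph{ICML}.

\bibitem[Lattimore and Hutter(2012)]{lh}
Lattimore, T. and Hutter, M. (2012). PAC bounds for discounted MDPs. \emph{ALT}. arXiv:1202.3890.

\bibitem[Li et~al.(2020)]{li}
Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. \emph{NeurIPS}.

\bibitem[May et~al.(2012)]{may}
May, B.~C., Korda, N., Lee, A., and Leslie, D.~S. (2012). Optimistic Bayesian sampling in contextual-bandit problems. \emph{JMLR}, 13:2069--2106.

\bibitem[Osband et~al.(2013)]{orv}
Osband, I., Russo, D., and Van~Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. \emph{NIPS}. arXiv:1306.0940.

\bibitem[Osband and Van~Roy(2017)]{ovr}
Osband, I. and Van~Roy, B. (2017). Why is posterior sampling better than optimism for reinforcement learning? \emph{ICML}. arXiv:1607.00215.

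\bibitem[Prasanna et~al.(2015)]{tseb}
Prasanna, P., Chandar, S., and Ravindran, B. (2015). TSEB: More efficient Thompson sampling for policy learning. arXiv:1510.02874.

\bibitem[Riou and Honda(2020)]{riou}
Riou, C. and Honda, J. (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. \emph{ALT}.

\bibitem[Strens(2000)]{strens}
Strens, M. (2000). A Bayesian framework for reinforcement learning. \emph{ICML}.

\bibitem[Thompson(1933)]{thompson}
Thompson, W.~R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294.

\bibitem[Tiapkin et~al.(2022)]{tiapkin}
Tiapkin, D., Belomestny, D., Moulines, E., Naumov, A., Samsonov, S., Tang, Y., Valko, M., and M\'enard, P. (2022). From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. \emph{ICML}.

\bibitem[Williams(1991)]{williams}
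Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\bibitem[Xu et~al.(2024)]{xu}
Xu, W., Dong, S., and Van~Roy, B. (2024). Posterior sampling for continuing environments. \emph{RLC}. arXiv:2211.15931.

\end{thebibliography}
\end{document}
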